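\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tH}{\tilde{H}}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}

\title{Subsampled Cubic Regularization with a Constant Number of\\ Hessian Samples per Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
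Zhang, Xiao and Zhang showed that $\cO(N+N^{2/3}\epsilon^{-3/2})$ Hessian samples suffice to find an $(\epsilon,\sqrt\epsilon)$-approximate local solution of an average of $N$ nonconvex functions whose Hessians are Lipschitz in the Frobenius norm. Recursive estimators later reduced the factor $N^{2/3}$ to $N^{1/2}$. Under the same Frobenius assumption, we remove this factor. Our method uses $\cO(N+\epsilon^{-3/2})$ Hessian samples, $\tO(N\epsilon^{-3/2})$ gradient samples and $\cO(\epsilon^{-3/2})$ cubic subproblems in expectation, independently of the dimension, and its output is always correct. More generally, for $1\le m\le N^{1/4}$ it uses $\cO(N+m^3\epsilon^{-3/2})$ Hessians and $\tO(N+(N/m)\epsilon^{-3/2})$ gradients. The method repairs its Hessian estimate by rank-two corrections computed from gradients, so periodic restarts are unnecessary. We also prove that the exponents of this trade-off are optimal among all randomized algorithms.

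\paragraph{Keywords:} cubic regularization, finite sums, variance reduction, quasi-Newton update, sample complexity, oracle lower bound.
\end{abstract}

\section{Introduction}

This paper concerns the finite-sum problem
\[
\min_{x\in\R^d}\ F(x):=\frac1N\sum_{i=1}^N f_i(x),
\]
with $N\ge2$ smooth components that need not be convex. Let $\rho$ be a Lipschitz constant of their Hessians. We call $x$ an \emph{approximate local solution} if
\begin{equation}\label{eq:goal}
\|\nabla F(x)\|\le\epsilon,\qquad \lmin\bigl(\nabla^2F(x)\bigr)\ge-\sqrt{\rho\epsilon}.
\end{equation}
Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\tO$ hides logarithmic factors.

The cubic regularization (CR) method of Nesterov and Polyak \cite{NP} takes steps
\begin{equation}\label{eq:CR}
\xi\in\arg\min_{\xi}\Bigl\{g^T\xi+\frac12\xi^TH\xi+\frac\sigma6\|\xi\|^3\Bigr\},
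\end{equation}
where $g$ and $H$ are the current gradient and Hessian. If the initial objective gap is at most $\Delta$, it reaches \eqref{eq:goal} in $\cO(1+T)$ iterations, where
\[
T:=\Delta\sqrt\rho\,\epsilon^{-3/2}.
\]
Each iteration evaluates $N$ component gradients and $N$ component Hessians. Subsampled methods replace $g$ and $H$ by estimates, chiefly to save Hessians. Since a Hessian can be approximated from $d+1$ gradients, such a saving has to be judged together with the gradient count.

Zhang, Xiao and Zhang \cite{ZXZ} assume that the components have Lipschitz gradients and that
\begin{equation}\label{eq:frob}
\|\nabla^2f_i(x)-\nabla^2f_i(y)\|_F\le\rho\|x-y\|\qquad\text{for all }i,x,y.
\end{equation}
Their main theorem keeps the iteration count of CR with $\cO(N+N^{2/3}\epsilon^{-3/2})$ expected Hessian samples. We show that $\cO(N+\epsilon^{-3/2})$ Hessian samples are enough, and we determine how many more are needed when the gradient budget is reduced.

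\subsection{Related works}

Table~\ref{tab} lists the known bounds. The exponent $2/3$ was also obtained by Zhou, Xu and Gu \cite{ZXG}. Zhou and Gu \cite{ZG} and Shen, Zhou, Fang and Ribeiro \cite{STR} lowered it to $1/2$ by applying the recursive estimator of SARAH and SPIDER \cite{SARAH,SPIDER} to the Hessian. To our knowledge, this is the best previous exponent for methods with $\cO(\epsilon^{-3/2})$ iterations and $\tO(N\epsilon^{-3/2})$ gradients, even under \eqref{eq:frob}. These later works need only spectral-norm smoothness, and they have further savings when $\epsilon\gg1/N$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Method & Gradient samples & Hessian samples & Lipschitz norm\\
\hline
CR \cite{NP} & $\cO(N\epsilon^{-3/2})$ & $\cO(N\epsilon^{-3/2})$ & spectral\\
Adaptive SVRC \cite{ZXZ} & $\cO(N\epsilon^{-3/2})$ & $\cO(N^{2/3}\epsilon^{-3/2})$ & Frobenius\\
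SRVRC \cite{ZG}, STR$_1$ \cite{STR} & $\tO(N\epsilon^{-3/2})$ & $\tO(N^{1/2}\epsilon^{-3/2})$ & spectral\\
STR$_2$ \cite{STR} & $\tO(N^{3/4}\epsilon^{-3/2})$ & $\tO(N^{3/4}\epsilon^{-3/2})$ & spectral\\
\hline
This paper, $m=1$ & $\tO(N\epsilon^{-3/2})$ & $\cO(\epsilon^{-3/2})$ & Frobenius\\
This paper, $m\le N^{1/4}$ & $\tO((N/m)\epsilon^{-3/2})$ & $\cO(m^3\epsilon^{-3/2})$ & Frobenius\\
\hline
\end{tabular}
\caption{Sample complexities for $\epsilon\le1/N$, with the objective gap and the Lipschitz constants fixed. Additive terms $\tO(N)$ are dominated in this regime.}
\label{tab}
\end{table}

When gradients and Hessians have the same price, Wu et al.\ \cite{WuFS} proved that the complexity of finding a stationary point under spectral smoothness is $\Theta(N+N^{3/4}T)$, building on Peng, Tang and Jia \cite{PTJ}. That result does not separate the two budgets.\footnote{The preprint \cite{PKT} states a bound $N+\tO(N^{1/2}\epsilon^{-3/2})$ for both counts. Its Hessian count is that of \cite{ZG,STR}. Attaining both counts at once is incompatible with Theorem~\ref{thm:lower} below; take $\Delta=\rho=1$, $\epsilon=1/N$, $\theta=1/5$ and $\gamma=1/20$.} For a single function, the trade-off between the budgets is studied in \cite{DCJ,ABSZ,WuGH}. Methods that use only gradients and Hessian-vector products, such as \cite{Agarwal,SPIDER}, have a worse dependence on $\epsilon$.

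\subsection{Contributions and outline}

The factor $N^{1/2}$ in \cite{ZG,STR} comes from restarts. A recursive estimator with batch size $b$ stays accurate for about $b$ steps and is then recomputed, at an average cost of $b+N/b$ per step. We avoid restarts as follows. Put $\delta=\sqrt{\rho\epsilon}$. In one step, unbiased sampling raises the squared Frobenius error by $\cO(\delta^2/b)$ on average, however large that error already is. The error does harm only if it has size about $\delta$ along some direction. One full gradient measures it along that direction, and a rank-two correction then lowers the squared Frobenius error by $\Omega(\delta^2)$. So corrections are needed in only an $\cO(1/b)$ fraction of the steps, and a constant $b$ suffices.

Section~\ref{sec:upper} turns this into a method that attains the last two rows of Table~\ref{tab}. It needs no function values and no Lipschitz constant for the gradients. Its output satisfies \eqref{eq:goal} with certainty, whereas the guarantee in \cite{ZXZ} holds in expectation. Section~\ref{sec:lower} proves a lower bound for all randomized algorithms. For $T=N^q$ with $q\ge1$, and $3/4<a<1$, the two results give
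\[
\text{gradient budget }N^aT\quad\Longrightarrow\quad\text{optimal Hessian budget }N^{3(1-a)+o(1)}\,T.
\]

Several ingredients are borrowed. The inner gradient estimator is that of STR$_2$ \cite{STR}, which uses the Hessian control variate of \cite{GLB,ZXG}. Whole stages are also accepted or rejected in \cite{WuFS}, by a different test. The correction is Powell's symmetric Broyden update \cite{Powell}, whose effect on the Frobenius error is classical \cite{DM}. Jiang, Mokhtari and Patitucci \cite{JMP} learn Hessians in this norm to obtain dimension-dependent nonconvex rates. Our termination check uses the randomly started power method \cite{KW}. What is new in the upper bound is that the corrections are charged to the sampling variance of a recursive estimator.

The lower bound uses hidden chains \cite{CDHS}, a signal spread over all components \cite{PTJ}, and Gaussian conditioning under adaptive matrix-vector queries \cite{SER}. Localized registers and successive tasks that share one random matrix also appear in \cite{WuGH}. To meet the Frobenius condition, we hide each signal in a product of matrices. This is analogous to masking against noisy leakage in cryptography \cite{PR}.

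\section{Corrected variance reduction for cubic regularization}\label{sec:upper}

We describe the method, bound its number of iterations, and then count samples.

Put $r=\sqrt{\epsilon/\rho}/16$ and replace $f_i(x)$ by $f_i(rx)/(\rho r^3)$. In these units, which we use in the algorithm and its analysis, the Hessian Lipschitz constant is $1$, the initial gap is at most $4096T$, and \eqref{eq:goal} reads
\[
\|\nabla F(x)\|\le256,\qquad \lmin\bigl(\nabla^2F(x)\bigr)\ge-16 .
\]
Fix an integer $1\le m\le\lceil N^{1/4}\rceil$ and define
\[
h=\min\Bigl\{\frac1{25m},\frac1{N\sqrt d}\Bigr\},\qquad
J=\lfloor2\log_2N\rfloor+1,\qquad
\partial_hf(x;s)=\frac{\nabla f(x+hs)-\nabla f(x)}h .
\]
Algorithm~\ref{alg} maintains a point $\tx$ and a symmetric matrix $\tH$. We write $E=\tH-\nabla^2F(\tx)$ for the error of this matrix. For a unit vector $u$, one additional full gradient yields the \emph{residual}
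\begin{equation}\label{eq:res}
w(u)=\tH u-\partial_hF(\tx;u),\qquad\text{which satisfies}\quad \|w(u)-Eu\|\le h/2 .
\end{equation}
To \emph{correct $\tH$ along $u$} means to subtract $\mathcal C_u(w(u))$ from it, where
\[
\mathcal C_u(w)=uw^T+wu^T-(u^Tw)\,uu^T .
\]

A descent stage takes up to $m$ steps $s_t=x_{t+1}-x_t$, using the estimates
\begin{align}
g_{t+1}&=g_t+\tH s_t+\frac1{|\cS_t|}\sum_{i\in\cS_t}\bigl(\nabla f_i(x_{t+1})-\nabla f_i(x_t)-\partial_hf_i(\tx;s_t)\bigr),& |\cS_t|&=625m^3,\label{eq:g}\\
H_{t+1}&=H_t+\frac1{|\cB_t|}\sum_{i\in\cB_t}\bigl(\nabla^2f_i(x_{t+1})-\nabla^2f_i(x_t)\bigr),& |\cB_t|&=625m.\label{eq:H}
\end{align}
If its endpoint $y$ is accepted, we carry $\tH$ over to $y$ by
\begin{equation}\label{eq:carry}
\tH\leftarrow\tH+\frac1{|\cB|}\sum_{i\in\cB}\bigl(\nabla^2f_i(y)-\nabla^2f_i(\tx)\bigr),\qquad|\cB|=625m^4 .
\end{equation}
Each batch is drawn uniformly with replacement at the moment it is needed. In particular, $\cB$ is drawn after the decision to accept.

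\begin{algorithm2e}[t]
\DontPrintSemicolon
\caption{Subsampled CR with rank-two corrections}\label{alg}
\emph{Input:} initial point $\tx$ and stage length $m$. Set $\tH=\nabla^2F(\tx)$.\;
\For{stages $1,2,\ldots$}{
 Compute $\nabla F(\tx)$.\;
 \eIf{$\|\nabla F(\tx)\|\le256$ and $\lmin(\tH)\ge-8$}{
  \emph{Check stage.} Draw $u$ uniformly from the unit sphere.\;
  \For{$j=1,\ldots,J$}{
   If $\|w(u)\|>2$, correct $\tH$ along $u$ and go to the next stage.\;
   If $w(u)\ne0$, replace $u$ by $w(u)/\|w(u)\|$.\;}
  Reset $\tH=\nabla^2F(\tx)$. If $\lmin(\tH)\ge-16$, \textbf{return} $\tx$.\;
 }{
  \emph{Descent stage.} Set $x_0=\tx$, $g_0=\nabla F(\tx)$, $H_0=\tH$.\;
  \For{$t=0,\ldots,m-1$}{
   Let $\xi_t$ solve \eqref{eq:CR} with $g=g_t$, $H=H_t$, $\sigma=10$.\;
   Set $s_t=\xi_t/\max\{1,\|\xi_t\|\}$ and $x_{t+1}=x_t+s_t$.\;
   If $\|\xi_t\|<1$, leave this loop. Otherwise apply \eqref{eq:g} and \eqref{eq:H}.\;}
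  Let $y$ be the last iterate and $u$ a unit vector with $y-\tx=\|y-\tx\|u$.\;
  If $\|w(u)\|>1/m$, \emph{reject}: correct $\tH$ along $u$ and keep $\tx$.\;
  Otherwise \emph{accept}: apply \eqref{eq:carry} and set $\tx=y$.\;
 }
}
\end{algorithm2e}

\subsection{Convergence analysis}

We need \eqref{eq:frob} only in mean square.

\begin{assumption}\label{ass}
Each $f_i$ is twice continuously differentiable, $F-\inf F\le\Delta$ at the initial point, and
\[
\frac1N\sum_{i=1}^N\|\nabla^2f_i(x)-\nabla^2f_i(y)\|_F^2\le\rho^2\|x-y\|^2\qquad\text{for all }x,y .
\]
\end{assumption}

The first lemma measures the gain from a correction. It is proved in Appendix~\ref{app:psb}. By \eqref{eq:res} and the choice of $h$, it applies to every correction in the algorithm.

\begin{lemma}\label{lem:psb}
If $E$ is symmetric, $\|u\|=1$ and $\|w-Eu\|\le\|w\|/5$, then
$\|E-\mathcal C_u(w)\|_F^2\le\|E\|_F^2-\frac12\|w\|^2$.
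\end{lemma}

At the start of a descent stage $E$ may be large, so $g_t$ and $H_t$ need not approximate the derivatives of $F$. They do approximate those of
\[
G(x)=F(x)+\tfrac12(x-\tx)^TE(x-\tx),
\]
whose Hessian is also $1$-Lipschitz. Define
\[
\omega=\max_t\|g_t-\nabla G(x_t)\|+\max_t\|H_t-\nabla^2G(x_t)\|_F ,
\]
with maxima over the steps of the stage. In an accepted stage, let $Z$ be the batch average in \eqref{eq:carry} minus $\nabla^2F(y)-\nabla^2F(\tx)$, so that the new error matrix is $E+Z$. In a rejected stage, let $Z=0$. The next lemma is proved in Appendix~\ref{app:var}.

\begin{lemma}\label{lem:var}
Given the past at the start of a descent stage, $\E[\omega]\le1/5$. Given the past up to the decision to accept or reject, $\E[Z]=0$ and $\E\|Z\|_F^2\le1/(625m^2)$.
\end{lemma}

An accepted stage is \emph{short} if its last step has $\|\xi_t\|<1$, and \emph{long} otherwise.

\begin{lemma}\label{lem:descent}
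A long stage satisfies $F(y)\le F(\tx)-m+m\omega$. A short stage satisfies $F(y)\le F(\tx)+m+m\omega$, and it is followed by a check stage if $\omega+\|Z\|_F\le2$.
\end{lemma}

\begin{proof}
A global minimizer of \eqref{eq:CR} with $\sigma=10$ satisfies \cite{NP}
\begin{equation}\label{eq:opt}
g_t+H_t\xi_t+5\|\xi_t\|\xi_t=0,\qquad H_t+5\|\xi_t\|I\succeq0 .
\end{equation}
Hence $g_t^T\xi_t\le0$. Writing $s_t=a\xi_t$ with $0<a\le1$, we get
\[
g_t^Ts_t+\tfrac12s_t^TH_ts_t=\bigl(a-\tfrac{a^2}2\bigr)g_t^T\xi_t-\tfrac52a^2\|\xi_t\|^3\le-\tfrac52\|s_t\|^3 .
\]
The Taylor remainder of $G$ is at most $\|s_t\|^3/6$, and $\|s_t\|\le1$. Therefore
\begin{equation}\label{eq:Gdesc}
G(x_{t+1})\le G(x_t)-2\|s_t\|^3+\omega .
\end{equation}
Since $\|y-\tx\|\le m$, acceptance and \eqref{eq:res} give $\|E(y-\tx)\|\le m(1/m+h/2)\le2$. Thus
\[
|F(y)-G(y)|\le m,\qquad\|\nabla F(y)-\nabla G(y)\|\le2 .
\]
A long stage consists of $m$ steps of length one, and $G(\tx)=F(\tx)$. Summing \eqref{eq:Gdesc} proves both bounds on $F(y)$.

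In the last step of a short stage, $s_t=\xi_t$ and $\|\xi_t\|<1$. Then \eqref{eq:opt} and the Lipschitz property yield
\[
\|\nabla G(y)\|\le5+\omega+\tfrac12,\qquad\lmin\bigl(\nabla^2G(y)\bigr)\ge-5-\omega-1 .
\]
The new $\tH$ equals $\nabla^2G(y)+Z$. If $\omega+\|Z\|_F\le2$, its least eigenvalue is at least $-8$, and $\|\nabla F(y)\|\le10$. So the next stage is a check stage.
\end{proof}

Let $n$ be the number of descent stages and $n_C$ the number of check stages that do not return. Let $\Lambda$ be the total decrease of $\|E\|_F^2$ over all rejected stages and check stages.

\begin{theorem}[Iteration complexity]\label{thm:iter}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} terminates almost surely, and any point it returns satisfies \eqref{eq:goal}. Moreover,
\[
\E[n]\le4+\frac{8192\,T}m,\qquad 2\,\E[n_C]\le\E[\Lambda]\le\frac{\E[n]}{625m^2}.
\]
In particular, it solves $\cO(m+T)$ subproblems in expectation.
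\end{theorem}

\begin{proof}
A point is returned only after its exact gradient and Hessian have been tested, so the output is correct.

We first restrict all counts to the first $k$ stages, so that all variables are bounded. Write $n=n_L+n_S+n_R$ for the numbers of long, short and rejected stages.

Initially $E=0$. By Lemma~\ref{lem:var}, an accepted stage raises $\|E\|_F^2$ by at most $1/(625m^2)$ in conditional expectation. As $\|E\|_F^2$ stays nonnegative,
\[
\E[\Lambda]\le\E[n]/(625m^2).
\]
By Lemma~\ref{lem:psb}, a rejected stage lowers $\|E\|_F^2$ by at least $1/(2m^2)$, and a correction in a check stage lowers it by at least $2$. A reset that does not return moves $\lmin(\tH)$ from at least $-8$ to below $-16$. It therefore removes an error with $\|E\|>8$. Hence $\Lambda\ge n_R/(2m^2)+2n_C$, and
\[
\E[n_R]\le\tfrac2{625}\E[n],\qquad\E[n_C]\le\tfrac1{1250}\E[n].
\]

By Markov's inequality, a descent stage has $\omega+\|Z\|_F>2$ with conditional probability at most $\frac12(\frac15+\frac1{25})=\frac3{25}$. By Lemma~\ref{lem:descent}, all other short stages are followed by check stages. At most one of these check stages is missing from $n_C$, because it returns or is stage $k+1$. Thus
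\[
\E[n_S]\le1+\E[n_C]+\tfrac3{25}\E[n].
\]
Summing the bounds on $F$ in Lemma~\ref{lem:descent} gives
\[
\E[n_L]\le4096T/m+\E[n_S]+\tfrac15\E[n].
\]
Together these inequalities show
\[
\E[n]\le\frac{4096T}m+2+\Bigl(\frac1{625}+\frac6{25}+\frac15+\frac2{625}\Bigr)\E[n]\le\frac{4096T}m+2+\frac12\E[n].
\]
Let $k\to\infty$. Monotone convergence gives the stated bounds, and they imply termination.
\end{proof}

\subsection{Bounding the Hessian sample complexity}

A reset costs $N$ Hessians, so resets that do not return must be rare. The following lemma is proved in Appendix~\ref{app:power}.

\begin{lemma}\label{lem:power}
If a check stage starts with $\|E\|>8$ and $\|E\|_F^2\le N$, it reaches the reset with conditional probability at most $2/N$.
\end{lemma}

\begin{theorem}[Sample complexity]\label{thm:upper}
Under Assumption~\ref{ass}, for every integer $1\le m\le\lceil N^{1/4}\rceil$, the numbers $B_H$ of Hessian samples and $B_G$ of gradient samples in Algorithm~\ref{alg} satisfy
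\[
\E[B_H]=\cO\bigl(N+m^3T\bigr),\qquad
\E[B_G]=\cO\Bigl(N\log N+\frac{NT}m+\frac{NT\log N}{m^3}\Bigr),
\]
with absolute constants.
\end{theorem}

\begin{proof}
The initial Hessian and the final reset cost $2N$. Every other reset has $\|E\|>8$. At most $\Lambda/N$ of them have $\|E\|_F^2>N$. By Lemma~\ref{lem:power}, the expected number of the remaining ones is at most $2(\E[n_C]+1)/N$. A descent stage uses at most $1250(m^2+m^4)$ Hessians. Hence
\[
\E[B_H]\le2N+\E[\Lambda]+2\,\E[n_C]+2+2500m^4\,\E[n].
\]
A descent stage uses at most $2N+1875m^4$ gradients, and a check stage at most $(J+1)N$. Hence
\[
\E[B_G]\le(2N+1875m^4)\,\E[n]+(J+1)N\,(\E[n_C]+1).
\]
Now apply Theorem~\ref{thm:iter} and $m^4\le16N$.
\end{proof}

\begin{corollary}\label{cor:upper}
Let $T\ge1$ and $m=\lceil\min\{T,(N/T)^{1/3}\}\rceil$. Then Algorithm~\ref{alg} solves $\cO(T)$ subproblems in expectation, and
\[
\E[B_H]=\cO(N+T),\qquad\E[B_G]=\tO\bigl(N+\min\{NT,\;N^{2/3}T^{4/3}\}\bigr).
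\]
\end{corollary}

This follows by substitution, since $\min\{T,(N/T)^{1/3}\}\le N^{1/4}$. For fixed $\Delta$ and $\rho$, the minimum in the gradient bound has order $\min\{N\epsilon^{-3/2},N^{2/3}\epsilon^{-2}\}$. The corresponding term in \cite{ZXZ} is $\min\{N\epsilon^{-3/2},N^{2/3}\epsilon^{-5/2}\}$. The logarithm can also be moved to the Hessian count: $m=\lceil(\log N)^{1/3}\rceil$ gives $\cO(N+T\log N)$ Hessians and $\cO(N\log N+NT)$ gradients.

\begin{remark}\label{rem:spectral}
The Frobenius Lipschitz constant is used only to bound the variances of \eqref{eq:H} and \eqref{eq:carry}. Suppose Assumption~\ref{ass} holds with constant $\rho$ in the spectral norm and with constant $\sqrt\kappa\rho$ in the Frobenius norm, where $1\le\kappa\le d$. Enlarging these two batches by the factor $\lceil\kappa\rceil$ gives $\E[B_H]=\cO(N+\kappa m^4+\kappa m^3T)$ and leaves the other bounds unchanged.
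\end{remark}

\section{Analysis of arbitrary sampling schemes}\label{sec:lower}

A \emph{gradient query} returns the value and gradient of a chosen component at a chosen point. A \emph{Hessian query} returns the Hessian as well. An algorithm may choose its queries and its output as arbitrary measurable functions of earlier answers and a random seed.

\begin{theorem}\label{thm:lower}
Fix $0<\gamma\le\theta<1/4$. Let $N$ be sufficiently large in terms of $\gamma$ and $\theta$, put $m=N^\theta$, and let $\Delta,\rho,\epsilon>0$ satisfy $N^{1+\gamma}/m^3\le T\le N^{1/\gamma}$. In a suitable dimension, the following holds. For every randomized algorithm that makes at most
\[
N^{-\gamma}\cdot\frac{NT}m\ \text{ gradient queries}\qquad\text{and}\qquad N^{-\gamma}\cdot m^3T\ \text{ Hessian queries},
\]
there is an instance on which its output has $\|\nabla F\|>\epsilon$ with probability at least $1/2$. The instance satisfies \eqref{eq:frob} and $F(0)-\inf F\le\Delta$, and each $\nabla f_i$ is $\sqrt{N\rho\epsilon}$-Lipschitz.
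\end{theorem}

\begin{corollary}
Let $T=N^q$ with $q$ fixed, and require \eqref{eq:goal} with probability $2/3$ under \eqref{eq:frob}.
\begin{enumerate}
\item[(a)] If $q\ge1$ and the gradient budget is $N^aT$ with $3/4<a<1$, the least sufficient Hessian budget is $N^{3(1-a)+o(1)}T$.
\item[(b)] If $q>1/4$ and the Hessian budget is $C(N+T)$ for a large enough constant $C$, the least sufficient gradient budget is $N^{o(1)}\min\{NT,N^{2/3}T^{4/3}\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}, Corollary~\ref{cor:upper} and Markov's inequality. For the lower bounds, let $\gamma$ be arbitrarily small. Take $\theta=1-a-\gamma$ in (a), and $\theta$ slightly above $\max\{0,(1-q)/3\}$ in (b).
\end{proof}

The hard instance is a chain of $K$ links. Link $j$ presents a random vector $a_j$. It can be passed only by producing a vector correlated with $v_j$, the image of $a_j$ under a product of matrices. Some factors of this product are averages over all $N$ components.

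The product is needed because of \eqref{eq:frob}. A cutoff at radius $\sqrt\tau$ in $\R^D$ contributes about $\sqrt D/\tau$ to the Frobenius Lipschitz constant. The correlation test must therefore accept long vectors, and a correlation of order $\tau^{-1/2}$ passes it. A product of several partly known matrices keeps the correlation below this level. We also change rotations between the factors every $\tau$ links, so that a sketch of one product does not serve later links.

\subsection{The hard instance}

Notation in this section and in Appendices~\ref{app:rot} and~\ref{app:smooth} is independent of Section~\ref{sec:upper}. Constants may depend on $\gamma$ and $\theta$, and limits refer to $N\to\infty$. Set
\begin{gather*}
\nu=N^{-\gamma/3},\qquad p=\lceil3/\gamma\rceil,\qquad n=\lceil m\rceil,\qquad D=\lceil N/(m^4\nu^2)\rceil,\\
\tau=10\lceil\sqrt D/m^2\rceil,\qquad S=\lfloor\nu D/\tau\rfloor,\qquad k=S\tau .
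\end{gather*}
We have $N^{1-4\theta}\le\nu D\le D\le N$ and $\nu^p\le1/N$. Also $\tau^2/(\nu D)\le200\bigl(N^{4\theta-1}+1/(\nu m^4)\bigr)$. Hence $\nu D/2\le k\le\nu D$, and for some constant $c>0$,
\begin{equation}\label{eq:par}
\sqrt n+\frac{\sqrt D}\tau+\frac{\sqrt{ND}}k=\cO(m^2),\qquad
\tau\nu^p+\frac{\tau^2}k+\frac\tau D=\cO(N^{-c}).
\end{equation}
Let $K$ be the largest multiple of $k$ not exceeding $c_1T/m$, where the constant $c_1\in(0,1)$ is fixed below. Since $T/m\ge N/(m^4\nu^3)$ and $k\le2N/(m^4\nu)$, we have $K=\Theta(T/m)$.

For a tuple $B=(B^1,\ldots,B^p)$ of $D\times D$ matrices, write
\[
P_s(B)=B^pU_s^{p-1}B^{p-1}\cdots U_s^1B^1 .
\]
Superscripts on matrices here are indices. The rotations $U^l_s$ come from the next lemma, proved in Appendix~\ref{app:rot}. We extend them to all $s\in\mathbb Z$ with period $S$.

\begin{lemma}\label{lem:rot}
There are orthogonal matrices $U^l_s$, $1\le s\le S$, $1\le l<p$, such that every tuple $B$ satisfies
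\[
\sum_{s=1}^S\|P_s(B)\|_F^2\le2SD\prod_{l=1}^p\frac{\|B^l\|_F^2}D+\cO(D\log D)\prod_{l=1}^p\|B^l\|^2 .
\]
\end{lemma}

Draw the following objects independently:
\begin{itemize}
\item uniform unit vectors $u_1,\ldots,u_K\in\R^n$ and $a_0,\ldots,a_{K-1}\in\R^D$;
\item $D\times D$ matrices $A^l_{b,i}$ with i.i.d.\ $\mathcal N(0,N/D)$ entries, for $1\le l\le p$, $1\le i\le N$ and each \emph{block} $0\le b<K/k$.
\end{itemize}
Let $\bar A^l_b=\frac1N\sum_iA^l_{b,i}$. For a link $0\le j<K$, put
\[
b(j)=\lfloor j/k\rfloor,\qquad s(j)=\lfloor j/\tau\rfloor,\qquad v_j=P_{s(j)}(\bar A_{b(j)})\,a_j .
\]
A $D\times D$ matrix with i.i.d.\ $\mathcal N(0,1/D)$ entries has norm above $2+y$ with probability at most $e^{-Dy^2/2}$ \cite{DS}. Also, $\|v_j\|^2$ is distributed as a product of $p$ independent chi-square variables with $D$ degrees of freedom, each divided by $D$. Since $NK$ is polynomial in $D$, the event
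\[
\mathcal E=\bigl\{\|\bar A_b^l\|\le3,\ \ \|A^l_{b,i}\|\le3\sqrt N,\ \ \tfrac12\le\|v_j\|^2\le2\ \text{ for all indices}\bigr\}
\]
has probability $1-o(1)$. For the same reason, every fixed moment of $\max_{b,l}\|\bar A^l_b\|$ is $\cO(1)$.

Fix three $C^\infty$ functions on $\R$:
\begin{itemize}
\item $\chi$ equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $\chi'<0$ on $(1,2)$;
\item $\phi$ takes values in $[0,1]$, has compact support in $(0,1)$, and equals $1$ on $[0.1,0.9]$;
\item $\psi$ vanishes on $(-\infty,-0.9]$, and $\psi'$ is even, takes values in $[0,1]$, and equals $1$ on $[-0.5,0.5]$. Thus $0\le\psi\le2$.
\end{itemize}
Choose small positive constants $\alpha$, then $\mu$, then $\epsilon_0$, as required in Lemma~\ref{lem:stat}, and set $\lambda=\alpha^{2p}$.

The variables are $t\in\R$, $z_1,\ldots,z_K\in\R^n$ and $x=(x_0,\ldots,x_{2p-1})\in(\R^D)^{2p}$. Write $x_*=x_{2p-1}$. For $1\le j\le K$ let
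\[
q_j=\|z_j-u_j\|^2,\qquad\Gamma_j=\chi(8q_j),
\]
and put $\Gamma_j=1$ for $j\le0$ and $\Gamma_j=0$ for $j>K$. One may read $\Gamma_j=1$ as saying that link $j$ has been reached.

Link $j$ is \emph{hard} if $\phi(t/\tau-s(j))=\phi(t/k-b(j))=1$ for all $t\in[j,j+1]$, and \emph{easy} otherwise. Since $\tau$ and $k$ are multiples of $10$, at most $2K/5$ links are easy. The correlation test is $G_j=1$ for easy links, and for hard links it is
\[
G_j=\chi\bigl(\|x_*\|^2/\tau\bigr)\bigl[1-\chi\bigl(8v_j^Tx_*/\lambda\bigr)\bigr].
\]
The components are $f_i=M-\alpha Q_i$, where $M=\frac12\|x\|^2+M_1+M_2-M_3$ and
\begin{align*}
M_1&=\sum_{j\in\mathbb Z}\bigl[\Gamma_j\psi(j-t)+(1-\Gamma_j)\psi(t-j)\bigr],\\
M_2&=\sum_{j=1}^K\Bigl[\frac{\epsilon_0}2\|z_j\|^2-\chi(1+2q_j)-4\Gamma_j-\Gamma_{j+1}e^{-q_j}\Bigr],\\
M_3&=\sum_{j=0}^{K-1}\phi(t-j)\,\Gamma_j\bigl[\alpha\sin(a_j^Tx_0)+\mu G_je^{-q_{j+1}}\bigr],\\
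Q_i&=\chi\Bigl(\frac{\|x\|^2}{\tau^2}\Bigr)\sum_{s\in\mathbb Z}\phi\Bigl(\frac t\tau-s\Bigr)\sum_{l=1}^{p-1}x_{2l}^TU_s^lx_{2l-1}
+\chi\Bigl(\frac{\|x\|^2}{k^2}\Bigr)\sum_{b}\phi\Bigl(\frac tk-b\Bigr)\sum_{l=1}^{p}x_{2l-1}^TA^l_{b,i}x_{2l-2}.
\end{align*}
All sums are locally finite. The term $M_1$ moves $t$ to the current link. The term $M_3$ feeds $a_j$ into $x_0$, and it attracts $z_{j+1}$ to $u_{j+1}$ once the test is passed. The average $\bar Q=\frac1N\sum_iQ_i$ transports $a_j$ to $v_j$.

The next lemma is proved in Appendix~\ref{app:smooth}.

\begin{lemma}\label{lem:smooth}
On $\mathcal E$ we have $F(0)-\inf F\le10K$, $\|\nabla^2f_i\|\le C_1\sqrt N$, and \eqref{eq:frob} with constant $C_1m^2$. The constant $C_1\ge1$ does not depend on $K$.
\end{lemma}

We now fix $c_1=\epsilon_0^{3/2}/(10\sqrt{C_1})$.

\begin{lemma}\label{lem:stat}
On $\mathcal E$, every point with $\|\nabla F\|\le\epsilon_0$ has $\Gamma_K=1$.
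\end{lemma}

\begin{proof}
\emph{The variables $z_j$.} Apart from $\frac{\epsilon_0}2\|z_j\|^2$, the function $F$ depends on $z_j$ only through $q_j$. Let $\omega_j$ be the derivative with respect to $q_j$. The total coefficient of $\Gamma_j$ is at most $2-4+\alpha<0$, and $\Gamma_j$ is nonincreasing in $q_j$. Hence
\begin{equation}\label{eq:omega}
\omega_j\ge-2\chi'(1+2q_j)+\bigl[\Gamma_{j+1}+\mu\,\phi(t-j+1)\Gamma_{j-1}G_{j-1}\bigr]e^{-q_j},
\end{equation}
and all terms on the right are nonnegative. From $\nabla_{z_j}F=(2\omega_j+\epsilon_0)(z_j-u_j)+\epsilon_0u_j$ we get $(2\omega_j+\epsilon_0)\sqrt{q_j}\le2\epsilon_0$. So $q_j\le4$, and $q_j\ge1/8$ implies $\omega_j\le3\epsilon_0$.

For small $\epsilon_0$, the first term of \eqref{eq:omega} excludes $q_j\in[1/8,1/4]$. Thus $\Gamma_j\in\{0,1\}$. The second term shows that $\Gamma_j=0$ implies $\Gamma_{j+1}=0$. So there is $J\in\{0,\ldots,K\}$ with $\Gamma_j=1$ for $j\le J$ and $\Gamma_j=0$ for $j>J$. Suppose $J<K$. Taking $3\epsilon_0<\mu e^{-4}$ and applying \eqref{eq:omega} with $j=J+1$ gives
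\begin{equation}\label{eq:contra}
\phi(t-J)\,G_J<1 .
\end{equation}
We show that both factors equal $1$.

\emph{The size of $x$.} On $\mathcal E$ there is a constant $C$, depending only on $\chi$ and $\phi$, with
\[
\|\nabla_x\bar Q\|\le C\|x\|,\qquad|\partial_t\bar Q|\le C\|x\|^2,\qquad\|\nabla G_j\|\le C/\lambda .
\]
Choose $\mu$ and $\epsilon_0$ with $\mu\le\alpha$ and $C\mu/\lambda+\epsilon_0\le\lambda/40$. At most one term of $M_3$ is active at any $t$. So the bound on $\nabla_xF$ gives $(1-C\alpha)\|x\|\le\alpha+\lambda/40$. For small $\alpha$ we get $\|x\|\le2\alpha$, and all cutoffs in $\|x\|$ or $\|x_*\|$ equal $1$ near the point.

\emph{The variable $t$.} We have $\partial_tM_1=\sum_j(1-2\Gamma_j)\psi'(t-j)$. This is at most $-1$ for $t\le J+0.1$ and at least $1$ for $t\ge J+0.9$. The other contributions to $\partial_tF$ are bounded by an absolute constant times $\alpha$. Hence $t-J\in(0.1,0.9)$ and $\phi(t-J)=1$. If link $J$ is easy, this contradicts \eqref{eq:contra}.

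\emph{The test.} If link $J$ is hard, then $\bar Q=\frac12x^TWx$ near the point. Here $W$ is symmetric and block tridiagonal with zero diagonal blocks, and $\|W\|\le4$. Its subdiagonal blocks are $\bar A^1_b,U^1_s,\bar A^2_b,\ldots,\bar A^p_b$, with $b=b(J)$ and $s=s(J)$. The bound on $\nabla_xF$ gives
\[
(I-\alpha W)x=\alpha\beta\,(a_J,0,\ldots,0)+e,\qquad\beta=\cos(a_J^Tx_0)\ge0.9,\qquad\|e\|\le\lambda/40 .
\]
Expand $(I-\alpha W)^{-1}$ in powers of $\alpha W$. The $(2p-1,0)$ block of the $r$th power of $W$ vanishes for $r<2p-1$ and equals $P_s(\bar A_b)$ for $r=2p-1$. For $\alpha\le16^{-p}/40$ it follows that
\[
\|x_*-\beta\lambda v_J\|\le2\alpha(4\alpha)^{2p}+2\|e\|\le\lambda/10 .
\]
Thus $v_J^Tx_*\ge0.45\lambda-\sqrt2\lambda/10>\lambda/4$. So $G_J=1$, contradicting \eqref{eq:contra}.
\end{proof}

\subsection{Bounding the progress of an algorithm}

Fix the seed of the algorithm, and enforce its budgets on every sequence of answers. Count its output as one more gradient query. After that, let it repeat a dummy gradient query at $(t,z,x)=(-1,0,0)$.

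We run it in a simulation with phases $j=0,\ldots,K-1$. The simulation keeps a \emph{record}, which determines all answers. Define
\[
\hat A^l_b=\E[\bar A^l_b\mid\text{record}],\qquad\hat v_j=P_{s(j)}(\hat A_{b(j)})\,a_j,\qquad\eta=\frac\lambda{32\sqrt\tau},\qquad R=\lfloor\nu N\rfloor .
\]
Let $M^{(j)}$ be obtained from $M$ by replacing $G_j$, and also $\Gamma_{j'}$ and $\chi(1+2q_{j'})$ for all $j'>j$, by zero. It depends only on $u_1,\ldots,u_j$, $a_0,\ldots,a_j$ and $v_0,\ldots,v_{j-1}$. Phase $j$ runs as follows.
\begin{enumerate}
\item Record $a_j$ and, if $j\ge1$, also $u_j$.
\item Answer each query to a component $i$ using $M^{(j)}-\alpha Q_i$. Suppose $t\in[bk,(b+1)k)$ for a block $b$. For a gradient query, record $A^l_{b,i}x_{2l-2}$ and $(A^l_{b,i})^Tx_{2l-1}$ for all $l$, and add $2D$ to the \emph{load} of $b$. For a Hessian query, record $A^l_{b,i}$ for all $l$, and add $D^2$ to the load. A block is \emph{exhausted} once its load exceeds $\nu ND^2$.
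\item Before each query, including the first, stop answering in this phase if link $j$ is easy, or $b(j)$ is exhausted, or $\|\hat v_j\|>\eta$, or the phase has had $R$ queries.
\item After stopping, compute $v_j$ one factor at a time. For each $l$, record the products of the $N$ matrices $A^l_{b(j),i}$ with the current vector.
\end{enumerate}

Every observation of a matrix $A^l_{b,i}$ consists of linear functionals of that matrix alone, chosen from the earlier record. By induction, the following holds given the record. The unrecorded vectors $a_j,u_j$ and all matrices $A^l_{b,i}$ are independent, and those vectors are uniform. Each matrix equals its known projection onto the span of its observed functionals, plus a centered isotropic Gaussian of variance $N/D$ on the orthogonal complement. We use three consequences.
\begin{enumerate}
\item[(F1)] Given the record, the matrices $\bar A^l_b-\hat A^l_b$ are independent centered Gaussians with covariance at most $I/D$. So for fixed $s$, $b$ and $Y$, the process $P_s(\hat A_b+Y)=\E[P_s(\bar A_b+Y)\mid\text{record}]$ is a martingale.
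\item[(F2)] Observing $r$ functionals of $A^l_{b,i}$ changes $\hat A^l_b$ by a conditionally centered Gaussian with covariance $\Pi/(ND)$. Here $\Pi$ is an orthogonal projector of rank at most $r$ on matrix space, determined by the earlier record.
\item[(F3)] By Jensen's inequality, each fixed moment of $\max_{b,l}\|\hat A^l_b\|$ is $\cO(1)$ at every stopping time.
\end{enumerate}

\begin{lemma}\label{lem:agree}
With probability $1-o(1)$, every query in the simulation receives the true answer and has $\Gamma_K=0$.
\end{lemma}

\begin{proof}
Consider a query made in phase $j$. Link $j$ is hard, $\|\hat v_j\|\le\eta$, and the query point is determined by the record. It suffices that $q_{j'}>1/2$ for all $j'>j$ and that $G_j$ vanishes near the point.

The event $q_{j'}\le1/2$ requires $u_{j'}$ to lie within angle $\pi/4$ of $z_{j'}$. By the spherical cap bound, its conditional probability is at most $e^{-n/4}$.

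If $\|x_*\|^2>2\tau$, then $G_j$ vanishes nearby. Otherwise $|\hat v_j^Tx_*|<\lambda/16$, so $G_j$ vanishes nearby unless $|(v_j-\hat v_j)^Tx_*|\ge\lambda/16$. With $b=b(j)$ and $s=s(j)$,
\[
(v_j-\hat v_j)^Tx_*=\sum_{l=1}^px_*^TP_s\bigl(\hat A_b^1,\ldots,\hat A_b^{l-1},\,\bar A_b^l-\hat A_b^l,\,\bar A_b^{l+1},\ldots,\bar A_b^p\bigr)a_j .
\]
Given the record and the other factors, the $l$th term is a centered Gaussian by (F1). Its variance is at most $2\tau/D$ times the product of the squared norms of the other factors. These norms have bounded moments. For each fixed integer $r$, Markov's inequality for the $2r$th moment therefore bounds the failure probability by $\cO((\tau/D)^r)=\cO(N^{-cr})$.

The simulation has at most $NK\le N^{1+1/\gamma}$ queries. Take $r$ large and apply a union bound.
\end{proof}

Call phase $j$ \emph{lucky} if $b(j)$ is not exhausted at its start and $\|\hat v_j\|>\eta$ when it stops answering.

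\begin{lemma}\label{lem:lucky}
The expected number of lucky phases is $o(K)$.
\end{lemma}

\begin{proof}
Fix a block $b$. Let $\zeta$ be the time at which it becomes exhausted, or the end of the simulation if it never does. Fix a link $j$ in this block, let $s=s(j)$, and let $\sigma_j$ be the time just before $a_j$ is recorded.

\emph{Queries within the phase.} Give the phase $R$ query slots. By (F2), each slot changes $\hat A^l_b$ by a Gaussian with covariance $\Pi/(ND)$, conditionally independently over $l$. Here $\Pi=0$ if the slot is unused or does not concern block $b$. For the analysis, pad this change by adding $(I-\Pi)X$, where $X$ is a fresh Gaussian with covariance $I/(ND)$. Each padded change then has conditional law $\mathcal N(0,I/(ND))$. So the sums of the padded changes form a tuple $Y$ with i.i.d.\ $\mathcal N(0,R/(ND))$ entries, independent of $a_j$ and of the record at time $\sigma_j$.

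Given the record when the phase stops answering, the added terms are centered and independent over $l$. By multilinearity, $\hat v_j$ at that time is the conditional expectation of $P_s(\hat A_b(\sigma_j)+Y)a_j$. Apply the inequalities of Markov and Jensen, and average over $a_j$:
\[
\Prob(\text{phase $j$ is lucky})\le\frac1{\eta^2D}\,\E\Bigl[\mathbf 1_{\{\sigma_j\le\zeta\}}\,\|P_s(\hat A_b(\sigma_j)+Y)\|_F^2\Bigr].
\]
The right side is unchanged if $Y$ is replaced by a copy independent of the whole simulation, and we make this replacement. By (F1) and optional sampling,
\begin{equation}\label{eq:lucky}
\Prob(\text{phase $j$ is lucky})\le\frac{\E\|P_s(B)\|_F^2}{\eta^2D},\qquad B=\hat A_b(\zeta)+Y .
\end{equation}
The law of $B$ is the same for all links of the block.

\emph{Total information on the block.} Fix $l$. Up to time $\zeta$, queries observe at most $\nu ND^2+D^2$ functionals of the matrices $A^l_{b,i}$ in total. Step~4 observes at most $kND\le\nu ND^2$ more. Reveal these functionals one at a time. By (F2), $\hat A^l_b(\zeta)$ is then a sum of at most $3\nu ND^2$ martingale differences $d_r$. The Frobenius norm of each has $L^{2p}$ norm $\cO((ND)^{-1/2})$.

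Burkholder's inequality for Hilbert-space martingales \cite{Burk}, followed by Minkowski's inequality, gives
\[
\Bigl\|\sum_rd_r\Bigr\|_{L^{2p}}^2\le(2p-1)^2\sum_r\|d_r\|_{L^{2p}}^2=\cO(\nu D).
\]
The same bound holds for $Y^l$, since $R/N\le\nu$. By H\"older's inequality and (F3),
\[
\E\prod_{l}\frac{\|B^l\|_F^2}D=\cO(\nu^p),\qquad\E\prod_l\|B^l\|^2=\cO(1).
\]

\emph{Summation.} Each residue of $s$ modulo $S$ occurs for exactly $\tau$ links of the block. By \eqref{eq:lucky}, Lemma~\ref{lem:rot} and \eqref{eq:par}, the expected number of lucky phases in the block is at most
\[
\frac\tau{\eta^2D}\,\cO\bigl(SD\nu^p+D\log D\bigr)=k\cdot\cO\Bigl(\tau\nu^p+\frac{\tau^2\log D}k\Bigr)=o(k).
\]
Sum over the $K/k$ blocks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Including its output, the algorithm makes $B_G\le\nu^3NT/m+1$ gradient queries and $B_H\le\nu^3m^3T$ Hessian queries. Since $m^4\le N$, their sum is $\cO(\nu^3NK)$. Dummy queries add no load. So the number of links in blocks that are ever exhausted is at most
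\[
k\cdot\frac{2DB_G+D^2B_H}{\nu ND^2}\le\frac{2B_G+DB_H}N=\cO(\nu T/m)=o(K).
\]
At most $2K/5$ links are easy. By Lemma~\ref{lem:lucky}, with probability $1-o(1)$ at least $K/2$ phases therefore contain $R$ queries each. As $RK/2>B_G+B_H$, the output is then one of the simulated queries.

By Lemma~\ref{lem:agree}, the simulated and true runs coincide with probability $1-o(1)$, and the output has $\Gamma_K=0$. By Lemma~\ref{lem:stat}, with probability $1-o(1)$ the event $\mathcal E$ holds and the true output has $\|\nabla F\|>\epsilon_0$. All estimates are uniform in the seed. Averaging over the seed gives a fixed instance in $\mathcal E$ on which this happens with probability at least $1/2$.

It remains to rescale. Put $\kappa=\epsilon/\epsilon_0$ and $\ell=m\sqrt{C_1\kappa/\rho}$, and replace $f_i(\cdot)$ by $\kappa\ell f_i(\cdot/\ell)$. Queries to the two versions are equivalent, and the gradient threshold becomes $\epsilon$. By Lemma~\ref{lem:smooth}, \eqref{eq:frob} holds with constant $\kappa C_1m^2/\ell^2=\rho$. The gap is at most $10K\kappa\ell\le\Delta$, by the choice of $c_1$. The component gradients have Lipschitz constant $C_1\sqrt N\kappa/\ell=\cO(\sqrt{N\rho\epsilon}/m)$, which is at most $\sqrt{N\rho\epsilon}$ for large $N$.
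\end{proof}

\section{Discussion}

Under the smoothness condition of \cite{ZXZ}, cubic regularization keeps its iteration complexity with a constant number of Hessian samples per iteration on average, apart from the first and last Hessians. Reducing the gradient work by a factor $m\le N^{1/4}$ raises this number to order $m^3$, and the exponent $3$ is optimal.

Three questions remain open here. First, the lower bound loses a factor $N^{o(1)}$ and assumes that $T$ is polynomial in $N$. We also do not know whether the factor $\log N$ at $m=1$ is necessary. Second, Theorem~\ref{thm:lower} covers gradient budgets polynomially smaller than $NT$. It does not rule out $N+o(T)$ Hessian samples with $\tO(NT)$ gradients. Third, under spectral smoothness alone our Hessian bound carries the factor $\kappa\le d$ of Remark~\ref{rem:spectral}. In that setting it improves on \cite{ZG,STR} only when $\kappa\ll\sqrt N$, and we have not determined the optimal trade-off.

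\appendix

\section{Proof of Lemma~\ref{lem:psb}}\label{app:psb}

Work in an orthonormal basis whose first vector is $u$. Then $\mathcal C_u(w)$ is the symmetric matrix with first column $w$ and zero lower-right $(d-1)\times(d-1)$ block. Subtracting it from $E$ keeps that block and changes the first column from $Eu$ to $Eu-w$. In a symmetric matrix with first column $v$, the first row and column contribute between $\|v\|^2$ and $2\|v\|^2$ to the squared Frobenius norm. The decrease is therefore at least
\[
\|Eu\|^2-2\|Eu-w\|^2\ge\bigl(\tfrac{16}{25}-\tfrac2{25}\bigr)\|w\|^2\ge\tfrac12\|w\|^2 .
\]

\section{Proof of Lemma~\ref{lem:var}}\label{app:var}

The summand in \eqref{eq:g} equals
\[
q_i=\int_0^1\bigl[\nabla^2f_i(x_t+as_t)-\nabla^2f_i(\tx+ahs_t)\bigr]s_t\,da .
\]
The two arguments are at distance at most $t+1\le m$, so $\frac1N\sum_i\|q_i\|^2\le m^2$. Let $\bar q$ be the mean of the $q_i$, and let $e_t=g_t-\nabla G(x_t)$. Then $e_0=0$ and
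\[
e_{t+1}-e_t=\Bigl(\frac1{|\cS_t|}\sum_{i\in\cS_t}q_i-\bar q\Bigr)+\bigl(\nabla^2F(\tx)s_t-\partial_hF(\tx;s_t)\bigr).
\]
The first term is a martingale difference with conditional second moment at most $1/(625m)$. We set it to zero after the loop ends. The second term has norm at most $h/2$. Doob's $L^2$ inequality gives
\[
\E\max_t\|e_t\|\le2/25+mh/2\le1/10 .
\]
Likewise, $H_t-\nabla^2G(x_t)$ is a martingale that starts at zero. Its increments have conditional second moment at most $\|s_t\|^2/|\cB_t|\le1/(625m)$ in the Frobenius norm. Its expected maximum norm is thus at most $2/25$, and $\E[\omega]\le1/5$.

Finally, $\cB$ is drawn after $y$ is accepted. So $Z$ is conditionally centered, with second moment at most $\|y-\tx\|^2/|\cB|\le1/(625m^2)$.

\section{Proof of Lemma~\ref{lem:power}}\label{app:power}

Let $z$ be a unit eigenvector of $E$ whose eigenvalue exceeds $8$ in absolute value. Let $u_0,u_1,\ldots$ be the successive values of $u$, and put $\alpha_j=|z^Tu_j|$. A uniform unit vector satisfies $\Prob(\alpha_0<a)\le a\sqrt d$ and $\E\|Eu_0\|^2=\|E\|_F^2/d\le N/d$. So with probability at least $1-2/N$,
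\[
\alpha_0\ge\frac1{N\sqrt d}\ge h,\qquad\|Eu_0\|\le\frac N{\sqrt d}.
\]
Suppose that these bounds hold and that all $J$ residuals have norm at most $2$. Whenever $\alpha_j\ge h$, \eqref{eq:res} gives $|z^Tw(u_j)|\ge8\alpha_j-h/2\ge4\alpha_j$. By induction,
\[
\alpha_{j+1}\ge\frac{4\alpha_j}{\|w(u_j)\|}\ge2\alpha_j\qquad(0\le j<J).
\]
In the first step, $\|w(u_0)\|\le2N/\sqrt d$ gives $\alpha_1\ge2/N^2$. Hence $\alpha_J\ge2^J/N^2>1$, which is impossible.

\section{Proof of Lemma~\ref{lem:rot}}\label{app:rot}

By homogeneity, it suffices to treat tuples with all $\|B^l\|\le1$. Draw the $U^l_s$ independently from the Haar measure on $SO(D)$, and set
\[
\varphi_B=\Bigl(\sum_{s=1}^S\|P_s(B)\|_F^2\Bigr)^{1/2},\qquad\bar\varphi_B=(\E\varphi_B^2)^{1/2}.
\]
Repeated use of $\E\|XUY\|_F^2=\|X\|_F^2\|Y\|_F^2/D$ gives $\bar\varphi_B^2=SD\prod_l(\|B^l\|_F^2/D)$.

By telescoping, $\varphi_B$ is $\sqrt p$-Lipschitz in the rotations, for the $\ell_2$ sum of the Frobenius metrics. Any $L$-Lipschitz function on such a product of copies of $SO(D)$ exceeds its mean by $y$ with probability at most $\exp(-(D-2)y^2/(24L^2))$ \cite[Theorem~5.17]{Meckes}.

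The spectral unit ball has a $1/D$-net with at most $(3D)^{D^2}$ points. Take $y=C\sqrt{D\log D}$ with $C$ large in terms of $p$. A union bound gives rotations with $\varphi_B\le\bar\varphi_B+y$ for all $p$-tuples of net points.

Moving an arbitrary tuple to the net changes each $P_s(B)$ by at most $p/\sqrt D$ in the Frobenius norm, for any rotations. As $S\le D$, both $\varphi_B$ and $\bar\varphi_B$ change by at most $p$. Thus $\varphi_B\le\bar\varphi_B+y+2p$ for all tuples in the unit ball. Squaring proves the lemma.

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

At the origin $F=\psi(0)\le2$. Everywhere, $M_1\ge0$, $M_2\ge-6K$, $M_3\le2$ and $\alpha|\bar Q|\le2\alpha\|x\|^2\le\frac12\|x\|^2$. So the gap is at most $10K$.

For a smooth function $g$, let $\Lambda(g)$ be the maximum of $\|\partial_e\nabla^2g\|_F$ over unit directions $e$, at a given point. It suffices to bound $\Lambda(f_i)$ at every point. We measure derivatives by their norms as multilinear forms and use three facts. First, $\Lambda$ is subadditive and vanishes on quadratics. Second, if $g$ depends on only $r$ linear coordinates, then $\Lambda(g)\le\sqrt r\,\|\nabla^3g\|$. Third, for a sum of functions of disjoint groups of variables, $\Lambda$ is at most the largest of the individual values. The same is true of the spectral norm of the Hessian.

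\emph{The terms $M_1$ and $M_2$.} The functions $\Gamma_j$, $\chi(1+2q_j)$ and $e^{-q_j}$ have derivatives of orders $0$ to $3$ bounded by absolute constants. Near any point, at most two terms of $M_1$ depend on $t$. Every other term of $M_1+M_2$ depends only on $(z_j,z_{j+1})$. Splitting these terms by the parity of $j$ gives $\Lambda(M_1+M_2)=\cO(\sqrt n)$, and a Hessian of norm $\cO(1)$.

\emph{The term $M_3$.} Near any point it has the form $g_1+g_2\,c$, where $c=\chi(\|x_*\|^2/\tau)$. The functions $g_1$ and $g_2$ depend on $\cO(n)$ linear coordinates and have bounded derivatives of orders $0$ to $3$. Also $\|\nabla^rc\|=\cO(\tau^{-r/2})$ for $r\le3$. Expand $\partial_e\nabla^2(g_2c)$ by the product rule. The terms $(\partial_eg_2)\nabla^2c$ and $g_2\,\partial_e\nabla^2c$ have Frobenius norm $\cO(\sqrt D/\tau)$. All other terms have rank $\cO(n)$ and spectral norm $\cO(1)$. Hence $\Lambda(M_3)=\cO(\sqrt n+\sqrt D/\tau)$, and the Hessian has norm $\cO(1)$.

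\emph{The term $Q_i$.} Its second part has the form $k^2g(t/k,x/k)$. On $\mathcal E$, the derivatives of $g$ of orders up to $3$ are $\cO(\sqrt N)$, because the windows have disjoint supports and the cutoff restricts $x/k$ to a bounded set. This part depends on $2pD+1$ coordinates. So it has $\Lambda=\cO(\sqrt{ND}/k)$ and a Hessian of norm $\cO(\sqrt N)$. In the same way, the first part has $\Lambda=\cO(\sqrt D/\tau)$ and a Hessian of norm $\cO(1)$.

Adding these bounds and using \eqref{eq:par} completes the proof.

\begin{thebibliography}{99}\small

\bibitem{ABSZ} D.~Adil, B.~Bullins, A.~Sidford, and C.~Zhang. Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786, 2025.

\bibitem{Agarwal} N.~Agarwal, Z.~Allen-Zhu, B.~Bullins, E.~Hazan, and T.~Ma. Finding approximate local minima faster than gradient descent. In \emph{STOC}, 2017.

\bibitem{Burk} D.~L. Burkholder. Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque}, 157--158:75--94, 1988.

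\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184:71--120, 2020.

\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.

\bibitem{DM} J.~E. Dennis and J.~J. Mor\'e. Quasi-Newton methods, motivation and theory. \emph{SIAM Review}, 19:46--89, 1977.

\bibitem{DCJ} N.~Doikov, E.~M. Chayti, and M.~Jaggi. Second-order optimization with lazy Hessians. In \emph{ICML}, 2023.

\bibitem{SPIDER} C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In \emph{NeurIPS}, 2018.

\bibitem{GLB} R.~M. Gower, N.~Le~Roux, and F.~Bach. Tracking the gradients using the Hessian: A new look at variance reducing stochastic methods. In \emph{AISTATS}, 2018.

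\bibitem{JMP} R.~Jiang, A.~Mokhtari, and F.~Patitucci. Improved complexity for smooth nonconvex optimization: A two-level online learning approach with quasi-Newton methods. In \emph{STOC}, 2025.

\bibitem{KW} J.~Kuczy\'nski and H.~Wo\'zniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. \emph{SIAM J. Matrix Anal. Appl.}, 13:1094--1122, 1992.

\bibitem{Meckes} E.~S. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.

\bibitem{NP} Y.~Nesterov and B.~T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Mathematical Programming}, 108:177--205, 2006.

\bibitem{SARAH} L.~M. Nguyen, J.~Liu, K.~Scheinberg, and M.~Tak\'a\v{c}. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In \emph{ICML}, 2017.

\bibitem{PKT} D.~Pasechnyuk-Vilensky, D.~Kamzolov, and M.~Tak\'a\v{c}. Cubic regularized Newton method with variance reduction for finite-sum non-convex problems. arXiv:2510.08714.

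\bibitem{PTJ} Y.~Peng, Z.~Tang, and W.~Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

\bibitem{Powell} M.~J.~D. Powell. A new algorithm for unconstrained optimization. In \emph{Nonlinear Programming}, Academic Press, 1970.

\bibitem{PR} E.~Prouff and M.~Rivain. Masking against side-channel attacks: A formal security proof. In \emph{EUROCRYPT}, 2013.

\bibitem{STR} Z.~Shen, P.~Zhou, C.~Fang, and A.~Ribeiro. A stochastic trust region method for non-convex minimization. arXiv:1903.01540, 2019.

\bibitem{SER} M.~Simchowitz, A.~El~Alaoui, and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In \emph{STOC}, 2018.

\bibitem{WuFS} W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Matching upper and lower bounds for higher-order nonconvex finite-sum optimization. arXiv:2609.28202, 2026.

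\bibitem{WuGH} W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Gradient-Hessian query tradeoffs: Matching lower bounds in logarithmic dimension. arXiv:2610.22208, 2026.

\bibitem{ZXZ} J.~Zhang, L.~Xiao, and S.~Zhang. Adaptive stochastic variance reduction for subsampled Newton method with cubic regularization. arXiv:1811.11637, 2018.

\bibitem{ZG} D.~Zhou and Q.~Gu. Stochastic recursive variance-reduced cubic regularization methods. In \emph{AISTATS}, 2020.

\bibitem{ZXG} D.~Zhou, P.~Xu, and Q.~Gu. Stochastic variance-reduced cubic regularization methods. \emph{Journal of Machine Learning Research}, 20(134):1--47, 2019.

\end{thebibliography}

\end{document}
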